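# Sharp correction factors for robust simultaneous confidence bands of Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**
A robust simultaneous confidence band for a mean function can be built by centring the classical band at a least absolute deviation spline estimator and widening it by a correction factor. We determine how large this factor must be for Gaussian curves and errors, undersmoothed splines and confidence levels of at least one half. If the curves account for a constant share $\theta<1$ of the variance, the smallest factor that is asymptotically valid for all covariance functions is $(1-\theta^2)^{-1/4}$. Any smaller factor has worst-case coverage zero. For noise-free curves and a bounded monotone Lipschitz score $\psi$, the factor is $(\mathbb E\psi'^2)^{1/2}/\mathbb E\psi'$, and we find the score that minimizes it for a given gross-error sensitivity $b$. When $b\ge b_1\approx1.488$ standard deviations, no regular asymptotically linear estimator has a smaller worst-case factor, even if it uses whole curves and knows their covariance. As $b$ decreases to its least value $\sqrt{\pi/2}$, the best factor diverges at the rate $(b-\sqrt{\pi/2})^{-1/4}$.

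**Keywords** Bounded influence · Confidence band · Functional data analysis · Gaussian comparison · Least absolute deviation

**Mathematics Subject Classification** 62G35 · 62G15 · 60G15

## 1 Introduction

Samples of densely recorded curves are common in applied statistics, and inference for their mean usually begins with a simultaneous confidence band (SCB). Degras (2011) and Cao et al. (2012) construct such bands from least squares smoothers, which a few outlying curves can ruin. Several robust alternatives are available. Gervini (2008) studies the spatial median, and Sinova et al. (2018) study functional M-estimators. Kalogridis and Van Aelst (2023) obtain optimal rates for M-type splines. Park et al. (2022) prove Gaussian process approximations for M-estimators of partially observed curves.

Lima et al. (2018) propose a robust SCB (RSCB) that keeps the shape and the critical value of the classical band. It is centred at a least absolute deviation (LAD) spline estimator, and its width is multiplied by $c(n)=1+(1+n^{0.2})^{-1}$. They choose this factor by simulation and leave the asymptotic covariance of the estimator open. Lima et al. (2019) consider other M-estimators.

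In this work, we ask how large a correction factor must be if it is to serve for every covariance function, and which robust estimator needs the smallest one.

At a single point the answer is classical. The median needs the factor $\sqrt{\pi/2}$, and Huber's estimator needs the smallest factor for a given gross-error sensitivity (Hampel 1974). Hampel et al. (1986) and Rieder (1994) extend this theory to vector parameters, with the trace of the covariance as the main criterion. Dependence is known to matter under other criteria. Bickel (1964) shows that the generalized-variance efficiency of the coordinatewise median can be arbitrarily poor for correlated normal data. Swanson (2007) finds that the limit of the median of Brownian motions is rougher than Brownian motion. We know of no earlier result that gives the exact worst-case loss for bands, or the least loss attainable with bounded influence.

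Our main contributions are these two quantities. For an M-estimator, the sharp correction factor depends on the derivative of the score. Huber's estimator with 95% pointwise efficiency has a worst-case efficiency of 82% for bands of noise-free curves, and the pointwise median has efficiency zero. We then solve Hampel's problem for bands of noise-free curves when the sensitivity bound is at least $b_1\approx1.488$. This range includes the usual Huber tuning. The optimal score is not Huber's, and it is minimax among all regular asymptotically linear estimators with the same bound. The proof uses a known formula for the maximum of a spherical spin glass.

The results have some limitations. They are asymptotic and concern uncontaminated Gaussian data, the usual benchmark for efficiency. The exact factor requires a constant signal-to-noise ratio, which is automatic without noise. Otherwise our bound uses the classical quantile at level $1-\alpha/2$. Below $b_1$ we obtain the best M-estimator, but only the order of the minimax factor.

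Section 2 introduces the model. Section 3 gives the limit of the estimator, the correction factor and the optimal band. Section 4 evaluates the formulas, and Sect. 5 is a discussion. All proofs are in the Appendix.

## 2 Model

We observe

$$Y_{ij}=m(x_j)+R_i(x_j)+\sigma\varepsilon_{ij},\qquad x_j=j/N,\quad 1\le i\le n,\quad 1\le j\le N. \tag{1}$$

The $R_i$ are independent copies of a centred process $R$ on $[0,1]$, with covariance function $G$ and correlation function $r$. The $\varepsilon_{ij}$ are measurement errors. The total variance, and the share of it due to the curves, are

$$s^2(x)=G(x,x)+\sigma^2,\qquad \theta(x)=G(x,x)/s^2(x).$$

Throughout, $Z$ is standard normal with density $\varphi$, distribution function $\Phi$ and quantiles $z_q$. For a function on $\mathbb R$ we write $\|f\|^2=\mathbb Ef(Z)^2$. The supremum norm is $\|\cdot\|_\infty$. We fix $0<\alpha\le1/2$.

## 3 Method

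### 3.1 The classical band

Let $\mathcal H$ be the space of splines of order $p\ge2$ with $N_m$ equally spaced interior knots. Let $\zeta$ be a centred Gaussian process with covariance $r$, and let $Q_{1-\alpha}$ be the $(1-\alpha)$ quantile of $\|\zeta\|_\infty$. The band of Cao et al. (2012) is centred at the least squares fit in $\mathcal H$ and has half-width $n^{-1/2}G(x,x)^{1/2}Q_{1-\alpha}$.

### 3.2 The robust estimator and its limit

Given a score $\psi$, put $\rho(y)=\int_0^y\psi$ and let

$$\tilde m\in\underset{g\in\mathcal H}{\arg\min}\ \sum_{i=1}^n\sum_{j=1}^N s(x_j)\,\rho\left\{\frac{Y_{ij}-g(x_j)}{s(x_j)}\right\}. \tag{2}$$

When $\psi$ is a multiple of the sign function, $s$ cancels and $\tilde m$ is the LAD estimator of Lima et al. (2018). For other scores we treat $s$ as known. We use the following assumptions.

(A1) *The derivative $m^{(p-1)}$ exists and is Lipschitz.*

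(A2) *The process $R$ is continuous and Gaussian, $\min_xG(x,x)>0$, and $\mathbb E\{R(x)-R(x')\}^2\le C|x-x'|^{2\nu}$ for some $C,\nu>0$. The errors are i.i.d. standard normal and independent of the curves.*

(A3) *As $n\to\infty$, $N_mn^{-1/(2p)}\to\infty$, $N_m=o(n^{1/3})$ and $N_m\log N_m=o(N)$.*

(A4) *The score is odd, nondecreasing and bounded, with $\mathbb EZ\psi(Z)=1$. Either $\sigma>0$ or $\psi$ is Lipschitz.*

Assumption (A3) uses more knots than the order $n^{1/(2p+1)}$ in Lima et al. (2018), so that the bias is $o(n^{-1/2})$. The normalization in (A4) does not change the estimator. For LAD it gives $\psi=\sqrt{\pi/2}\,\mathrm{sign}$.

Expand $\psi=\sum_{k\text{ odd}}a_kh_k$ in the orthonormal Hermite polynomials, so that $a_1=1$, and define

$$A(y)=\sum_{k\text{ odd}}a_k^2y^k,\qquad |y|\le1.$$

By Mehler's formula, $A(y)=\mathbb E\psi(Z)\psi(Z')$ for a standard normal pair with correlation $y$. In particular, $A=\arcsin$ for LAD.

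**Theorem 1** *Under Assumptions (A1)–(A4), $\sqrt n(\tilde m-m)$ converges weakly in $C[0,1]$ to a centred Gaussian process $W$ with*

$$\mathbb EW(x)W(x')=s(x)s(x')\,A\left\{\frac{G(x,x')}{s(x)s(x')}\right\}. \tag{3}$$

Theorem 1 is preparatory and is proved by standard methods. Unlike the least squares limit, (3) depends on the noise level, because the noise smooths the score.

### 3.3 The correction factor for the RSCB

Consider the band

$$\tilde m(x)\pm c(n)\,n^{-1/2}G(x,x)^{1/2}Q_{1-\alpha}. \tag{4}$$

We use the true $G$ in order to isolate the role of $c(n)$. Uniformly consistent estimators of $G(x,x)$ and consistent estimators of $Q_{1-\alpha}$ give the same limiting coverage.

Put $X(x)=W(x)/G(x,x)^{1/2}$ and let $Q^\psi_{1-\alpha}$ be the $(1-\alpha)$ quantile of $\|X\|_\infty$. The factor that makes (4) asymptotically exact is $Q^\psi_{1-\alpha}/Q_{1-\alpha}$. With $\bar\theta=\max_x\theta(x)$, define

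$$\ell=\{A(\bar\theta)/\bar\theta\}^{1/2},\qquad c=A'(\bar\theta)^{1/2}.$$

Then $1<\ell<c<\infty$, and $\ell$ is the factor needed for pointwise intervals.

**Theorem 2** *Let Assumptions (A2) and (A4) hold. Then $Q^\psi_{1-\alpha}>Q_{1-\alpha}$, and the following statements hold.*

*(i) If $\theta(x)$ is constant, then*

$$Q^\psi_{1-\alpha}\le \ell z_{1-\alpha}+c\,(Q_{1-\alpha}-z_{1-\alpha})\le c\,Q_{1-\alpha}. \tag{5}$$

*(ii) For general $\theta(x)$, we have $Q^\psi_{1-\alpha}\le \ell z_{1-\alpha/2}+c\,(Q_{1-\alpha/2}-z_{1-\alpha/2})$.*

*(iii) Fix a constant $\theta$ compatible with (A4) and any $q>z_{1-\alpha/2}$. There is a sequence of models with this $\theta$, in which $R$ is a trigonometric polynomial, such that*

$$Q_{1-\alpha}\to q,\qquad \liminf Q^\psi_{1-\alpha}\ge \ell z_{1-\alpha/2}+c\,(q-z_{1-\alpha/2}).$$

A critical value is a normal quantile plus an allowance for simultaneity. Robust estimation multiplies the first part by $\ell$, but it can multiply the second by $c$.

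**Corollary 1** *Under Assumptions (A1)–(A4), let $c(n)\to c'>0$, and consider all models with a given constant $\theta$. The infimum of the limiting coverage of (4) is at least $1-\alpha$ if $c'\ge c$, and is zero if $c'<c$. The threshold is*

$$c=(1-\theta^2)^{-1/4}\ \text{ for LAD},\qquad c=\|\psi'\|\ \text{ when }\sigma=0.$$

Thus no single factor serves the LAD band at all noise levels. Moreover, a factor that tends to one, as in Lima et al. (2018), gives limiting coverage below $1-\alpha$ in every model satisfying our assumptions.

### 3.4 The optimal band with bounded influence

Now let $\sigma=0$ and standardize so that $G(x,x)=1$ and $R=\zeta$. We allow any estimator that uses the fully observed curves and satisfies

$$\sqrt n\{\hat m(x)-m(x)\}=n^{-1/2}\sum_{i=1}^n\Psi_x(R_i)+o_P(1)$$

for each $x$. The influence function $\Psi_x$ may depend on the whole curve and on $G$. We require only that

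$$\mathbb E\Psi_x(\zeta)=0,\qquad \mathbb E\Psi_x(\zeta)\zeta(x)=1,\qquad |\Psi_x|\le b. \tag{6}$$

The middle condition holds for every regular estimator of this form, by Le Cam's third lemma applied to the shift $m+n^{-1/2}G(\cdot,x)$. The last condition bounds the gross-error sensitivity. Together they force $b\ge b_0=\sqrt{\pi/2}$, the sensitivity of the median.

Let $W_\Psi$ be centred Gaussian with covariance $\mathbb E\Psi_x\Psi_{x'}$. Let $Q^\Psi_{1-\alpha}$ be the supremum, over finite sets $F\subset[0,1]$, of the $(1-\alpha)$ quantile of $\max_F|W_\Psi|$. Every asymptotically valid band $\hat m\pm n^{-1/2}u$ has $u\ge Q^\Psi_{1-\alpha}$. The minimax correction factor is

$$C(b)=\sup_G\ \inf_{\Psi\text{ satisfying }(6)}\ \frac{Q^\Psi_{1-\alpha}}{Q_{1-\alpha}},$$

where $G$ ranges over the unit-variance covariance functions allowed by (A2).

For $\gamma>0$, define the odd score $\psi_\gamma$ by

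$$\psi_\gamma'(y)=\lambda\left\{1-e^{(y^2-\gamma^2)/2}\right\}_+,\qquad \lambda^{-1}=2\Phi(\gamma)-1-2\gamma\varphi(\gamma), \tag{7}$$

and put $b(\gamma)=\|\psi_\gamma\|_\infty$.

**Theorem 3** *In the noise-free Gaussian model, the following statements hold.*

*(i) For each $b>b_0$ there is a unique $\gamma$ with $b(\gamma)=b$. Among Lipschitz scores satisfying (A4) and $\|\psi\|_\infty\le b$, the factor $\|\psi'\|$ is uniquely minimized by $\psi_\gamma$. The minimum is*

$$c_b=\left\{\frac{1-2b\varphi(\gamma)}{2\Phi(\gamma)-1-2\gamma\varphi(\gamma)}\right\}^{1/2},$$

*and $C(b)\le c_b$.*

*(ii) Let $\gamma_1\approx1.315$ be the unique positive root of $4b(\gamma)\varphi(\gamma)=1$, and let $b_1=b(\gamma_1)\approx1.488$. Then*

$$C(b)=c_b\qquad\text{for all }b\ge b_1.$$

*(iii) As $b\downarrow b_0$, both $C(b)$ and $c_b$ lie between positive constant multiples of $(b-b_0)^{-1/4}$.*

The spline estimator (2) with score $\psi_\gamma$ therefore attains the minimax factor for $b\ge b_1$, without using the correlation function. The lower bounds need only smooth curves with finitely many principal components.

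## 4 Numerical illustration

The values in this section are evaluations of the formulas above. Table 1 compares the two factors for LAD. For reference, the factor of Lima et al. (2018) is $1.28$ at $n=100$.

**Table 1** Pointwise and simultaneous factors for LAD

| $\theta$ | 0.5 | 0.8 | 0.9 | 16/17 | 0.99 | $\uparrow1$ |
|---|---|---|---|---|---|---|
| $\ell$ | 1.02 | 1.08 | 1.12 | 1.14 | 1.20 | 1.25 |
| $c$ | 1.07 | 1.29 | 1.51 | 1.72 | 2.66 | $\infty$ |

In their simulation model, $\theta(x)$ ranges from $0.8$ to $16/17$. Rounding upwards, Theorem 2(ii) gives the asymptotically valid 95% critical value $1.15z_{0.975}+1.73(Q_{0.975}-z_{0.975})$.

Table 2 concerns noise-free curves. The simultaneous efficiency is the inverse square of the worst-case factor, and so is a ratio of sample sizes that give equally wide bands. The zero for the median follows from Theorem 3(iii). By Theorem 3(ii), no estimator satisfying (6) with the sensitivity of the last row has a higher simultaneous efficiency than that row.

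**Table 2** Efficiencies for noise-free curves

| Score | $b$ | Pointwise | Simultaneous |
|---|---|---|---|
| Median | 1.25 | 0.637 | 0 |
| Huber, constant 1.345 | 1.64 | 0.950 | 0.821 |
| $\psi_\gamma$, $\gamma=1.65$ | 1.64 | 0.948 | 0.847 |

## 5 Discussion

Under our assumptions the correction factor of an RSCB cannot tend to one, and the pointwise efficiency does not determine it. When $G$ and $\sigma$ can be estimated well, the exact critical value can be simulated from (3). Theorem 2 limits how large that value can be, and Theorem 3 shows how much of the loss is unavoidable.

We have not determined whether $C(b)=c_b$ for $b_0<b<b_1$. The condition $b>b_1$ is exactly the hypothesis of the spin glass result that we use, so the proof does not extend as it stands. We have also left out estimation of the scale $s$ for scores other than LAD, and the allowance for bias that coverage under actual contamination requires.

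## Appendix

We use the following facts about centred Gaussian vectors and processes. For (G1)–(G4) and the inequalities of Anderson and Lévy, see Ehrhard (1983), Anderson (1955), Ledoux and Talagrand (1991) and Boucheron et al. (2013).

(G1) *Slepian.* If $V$ and $V'$ have equal variances and $\mathbb EV_iV_j\ge\mathbb EV_i'V_j'$ for all $i,j$, then $\mathbb P(\max V_i\le u)\ge\mathbb P(\max V_i'\le u)$.

(G2) *Sudakov–Fernique.* If $\mathbb E(V_i-V_j)^2\le\mathbb E(V_i'-V_j')^2$ for all $i,j$, then $\mathbb E\max V_i\le\mathbb E\max V_i'$.

(G3) *Ehrhard and isoperimetry.* If $V$ is continuous on $[0,1]$ with maximal variance $\ell^2>0$, then $u\mapsto\Phi^{-1}\{\mathbb P(\|V\|_\infty\le u)\}$ is finite and concave on $(0,\infty)$, with slope at least $1/\ell$.

(G4) If all variances are at most $b^2$, then $\operatorname{Var}(\max V_i)\le b^2$. Hence the mean and median of the maximum differ by at most $b$.

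(G5) *Belius et al. (2022, Theorem 1.1 with $h=0$); see also Chen and Sen (2017, Proposition 1).* Let $B$ be a nonlinear polynomial with nonnegative coefficients, $B(0)=0$ and $B''(1)<B'(1)$. If $V$ has covariance $B(t\cdot t')$ on the unit sphere of $\mathbb R^d$, then $d^{-1/2}\max V\to B'(1)^{1/2}$ in probability as $d\to\infty$.

### A.1 Proof of Theorem 1

Write $\langle f,g\rangle_N=N^{-1}\sum_jf(x_j)g(x_j)$, with norm $\|\cdot\|_N$. Let $\Pi$ be the projection onto $\mathcal H$ for the inner product $\langle f,g/s\rangle_N$, and let $B_J$ be the B-splines. Their Gram matrix is banded. Since $N_m=o(N)$, its eigenvalues are of exact order $1/N_m$ (de Boor 2001), so its inverse has absolute row sums $O(N_m)$ (Demko 1977). Thus $\|g\|_\infty\le CN_m^{1/2}\|g\|_N$ on $\mathcal H$, and

$$\|\Pi f\|_\infty\le CN_m\max_J|\langle f,B_J/s\rangle_N|\le C'\max_j|f(x_j)|. \tag{8}$$

By (8) and spline approximation, $\|\Pi m-m\|_\infty=O(N_m^{-p})=o(n^{-1/2})$. Likewise, $\|\Pi f-f\|_\infty$ is at most a constant times the modulus of continuity of $f$ at $1/N_m$.

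Put $U_{ij}=\{Y_{ij}-m(x_j)\}/s(x_j)$ and $\Lambda_j(v)=n^{-1}\sum_i\psi(U_{ij}+v)$. Define $S(x_j)=\Lambda_j(0)$ and $m^*=\Pi(m+sS)$.

*Step 1: the limit of $m^*$.* Let

$$T_i(x)=s(x)\int\psi\left\{\frac{R_i(x)+\sigma y}{s(x)}\right\}\varphi(y)\,dy,\qquad V_n=n^{-1/2}\sum_iT_i.$$

The $T_i$ are i.i.d. and centred, with covariance (3). Also,

$$|T_i(x)-T_i(x')|\le C|R_i(x)-R_i(x')|+C\{1+|R_i(x)|\}\,|s(x)-s(x')|.$$

This is immediate for Lipschitz $\psi$. For $\sigma>0$ it follows by differentiating the normal density in its location and scale. As $s$ is $\nu$-Hölder, the Marcinkiewicz–Zygmund inequality gives $\mathbb E|V_n(x)-V_n(x')|^q\le C_q|x-x'|^{q\nu}$ for all $q\ge2$. Kolmogorov's criterion and the central limit theorem show that $V_n$ converges weakly to $W$. By tightness, $\|\Pi V_n-V_n\|_\infty=o_P(1)$.

Given the curves, the variables $\psi(U_{ij})-T_i(x_j)/s(x_j)$ are independent, centred and bounded. By Hoeffding's inequality, each $\langle\sqrt n\,sS-V_n,B_J/s\rangle_N$ is sub-Gaussian with variance parameter $O\{1/(NN_m)\}$. Hence (8) gives

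$$\|\Pi(\sqrt n\,sS-V_n)\|_\infty=O_P\{(N_m\log N_m/N)^{1/2}\}=o_P(1).$$

Therefore $\sqrt n(m^*-m)=V_n+o_P(1)$ uniformly.

*Step 2: linearization.* Fix $M>0$ and let

$$\omega(x_j)=\sup_{|v|\le Mn^{-1/2}}|\Lambda_j(v)-\Lambda_j(0)-v|.$$

We have $\mathbb E\psi(Z+v)=v+O(v^2)$. Since $\psi$ is bounded and monotone, $\mathbb E\{\psi(Z+v)-\psi(Z)\}^2=O(|v|)$. So the expression inside the supremum has second moment $O(n^{-3/2})$ for each $v$ in the range. Take $\lceil n^{1/6}\rceil+1$ equally spaced values of $v$ spanning the range, and use monotonicity between them. This gives $\mathbb E\omega(x_j)^2=O(n^{-4/3})$, and so $\|\omega\|_N=o_P\{(nN_m)^{-1/2}\}$.

*Step 3: convexity.* Fix $\epsilon\in(0,1)$ and consider all $g\in\mathcal H$ with $\|g\|_N=\epsilon(nN_m)^{-1/2}$. They satisfy $\|g\|_\infty\le C\epsilon n^{-1/2}$. Put $v_j=(m-m^*-g)(x_j)/s(x_j)$. By Step 1, for large $M$ the bound $|v_j|\le Mn^{-1/2}$ holds for all $j$ and all such $g$ with probability as close to one as desired.

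On this event, the criterion in (2), divided by $nN$ and evaluated at $m^*+yg$, has at $y=1$ the subgradient

$$-\frac1N\sum_j\Lambda_j(v_j)g(x_j)\ \ge\ \langle g,g/s\rangle_N-\|\omega\|_N\|g\|_N.$$

Here we used $\langle m+sS-m^*,g/s\rangle_N=0$. With probability tending to one, the right side is positive for all such $g$. By convexity every minimizer then satisfies $\|\tilde m-m^*\|_N\le\epsilon(nN_m)^{-1/2}$. Hence $\|\tilde m-m^*\|_\infty=o_P(n^{-1/2})$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

By (3), $X$ has the finite-dimensional distributions of

$$\sum_{k\text{ odd}}a_k\,\theta(x)^{(k-1)/2}\zeta_k(x), \tag{9}$$

where the $\zeta_k$ are independent centred Gaussian processes with covariances $r(x,x')^k$. By (G3), $\|X\|_\infty$ and $\|\zeta\|_\infty$ have continuous, strictly increasing distribution functions on $(0,\infty)$.

*The strict inequality.* By (9) we may write $X=\zeta+X'$, with $X'$ continuous and independent of $\zeta$. Since $\psi$ is not linear, $X'(0)$ is nondegenerate. Anderson's inequality gives $\mathbb P(\|\zeta+f\|_\infty\le u)\le\mathbb P(\|\zeta\|_\infty\le u)$ for every $f$, and the inequality is strict when $|f(0)|$ is large. Averaging over $f=X'$ gives $Q^\psi_{1-\alpha}>Q_{1-\alpha}$.

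*(i)* Put $\tau^2=c^2-\ell^2$. Since $A'\le c^2$ on $[-\theta,\theta]$,

$$A(\theta y)/\theta+\tau^2\ge c^2y\qquad(-1\le y\le1),$$

with equality at $y=1$. Take $Z$ independent of $X$, and compare the processes $eX(x)+\tau Z$ and $ce\zeta(x)$, indexed by $(x,e)\in[0,1]\times\{-1,1\}$. As $A$ is odd, their covariances are the two sides of the last display with $y=ee'r(x,x')$. By (G1) and continuity,

$$\mathbb P(\|X\|_\infty+\tau Z\le cQ_{1-\alpha})\ge1-\alpha. \tag{10}$$

It remains to remove $\tau Z$. Fogarty (2026) uses Ehrhard's inequality to remove independent symmetric noise above the median, and we need a quantitative form of that idea. Write $z=z_{1-\alpha}\ge0$ and $u=Q^\psi_{1-\alpha}$. A supporting line in (G3) gives $\beta\ge1/\ell$ with

$$\mathbb P(\|X\|_\infty\le u+y)\le\Phi(z+\beta y)\qquad\text{for all real }y.$$

Inserting this in (10),

$$\Phi(z)\le\mathbb E\,\Phi\{z+\beta(cQ_{1-\alpha}-u-\tau Z)\}=\Phi\left\{\frac{z+\beta(cQ_{1-\alpha}-u)}{(1+\beta^2\tau^2)^{1/2}}\right\}.$$

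The function $y\mapsto(y^2+\tau^2)^{1/2}-y$ is decreasing, so

$$cQ_{1-\alpha}-u\ge z\{(\beta^{-2}+\tau^2)^{1/2}-\beta^{-1}\}\ge z(c-\ell).$$

This is (5).

*(ii)* Let $\bar X$ be the series (9) with $\bar\theta$ in place of $\theta(x)$, and let $\bar X_k$ be its partial sums. The weights $\{\theta(x)/\bar\theta\}^{(k-1)/2}$ are positive, start at one and do not increase with $k$. Summation by parts gives $|X(x)|\le\sup_k|\bar X_k(x)|$. Lévy's maximal inequality on finite subsets of $[0,1]$ then yields

$$\mathbb P(\|X\|_\infty>u)\le2\,\mathbb P(\|\bar X\|_\infty>u).$$

Apply (i) to $\bar X$ with $\alpha/2$ in place of $\alpha$.

*(iii)* With independent standard normal coefficients and $0<\delta<1$, let

$$\zeta(x)=(1-\delta^2)^{1/2}\xi_0+\delta P_M(x),\qquad P_M(x)=M^{-1/2}\sum_{k=1}^M(\xi_k\cos2\pi kx+\xi_k'\sin2\pi kx). \tag{11}$$

The values $P_M(j/M)$, $1\le j\le M$, are i.i.d. standard normal. By Bernstein's inequality $\|P_M'\|_\infty\le2\pi M\|P_M\|_\infty$, the norm $\|P_M\|_\infty$ is within a factor $1+o(1)$ of the maximum of $|P_M|$ over $M\lceil\log M\rceil$ equally spaced points. A union bound on this grid shows that $\max P_M$ and $-\min P_M$ are both $\{1+o_P(1)\}(2\log M)^{1/2}$.

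Take $R=\zeta$, $\sigma^2=1/\theta-1$ and $\delta=y(2\log M)^{-1/2}$, where $y=q-z_{1-\alpha/2}$. Then $\|\zeta\|_\infty\to|\xi_0|+y$ in probability, so $Q_{1-\alpha}\to q$.

The vector $\{X(j/M)\}$ has the law of $\{(\ell^2-\epsilon^2)^{1/2}Z_0+\epsilon Z_j\}$, with independent standard normal $Z_j$ and

$$\epsilon^2=\{A(\theta)-A(\theta-\theta\delta^2)\}/\theta\sim c^2\delta^2.$$

Hence $\max_j|X(j/M)|$ converges in law to $\ell|Z|+cy$, which proves (iii).

*The corollary.* By Theorem 1 the limiting coverage is $\mathbb P(\|X\|_\infty\le c'Q_{1-\alpha})$. For $c'\ge c$, apply (5). For $c'<c$, choose $y$ above so large that $cy>c'(z_{1-\alpha/2}+y)$. This probability then tends to zero as $M\to\infty$. Finally, $A'(\theta)=(1-\theta^2)^{-1/2}$ for LAD, and $A'(1)=\sum ka_k^2=\|\psi'\|^2$ for Lipschitz $\psi$. ∎

### A.3 A lower bound on the sphere

Let $\xi$ be standard normal in $\mathbb R^d$, and let $\mathbb S$ be the unit sphere. For functions of $\xi$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Let $I$ be a centred Gaussian process on this space with $\mathbb EI(f)I(g)=\langle f,g\rangle$. For a function $\chi$ on $\mathbb R$, put $\chi_t(\xi)=\chi(t\cdot\xi)$ and $L\chi(y)=y\chi'(y)-\chi''(y)$. Recall that $Lh_k=kh_k$.

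**Lemma 1** *Let $\chi$ be an odd nonlinear polynomial with $\|\chi''\|<\|\chi'\|$. Let $(f_t)_{t\in\mathbb S}$ be a measurable family taking finitely many values in $L^2$, with $\|f_t\|\le b$ and $\langle f_t,(L\chi)_t\rangle\ge\mu$ for all $t$. Then*

$$d^{-1/2}\,\mathbb E\max_tI(f_t)\ge\frac{\mu}{\|\chi'\|}-o(1)\qquad(d\to\infty),$$

*where the error depends only on $d$, $\chi$ and $b$.*

*Proof* Write $w(f)=\mathbb E\sup_tI(f_t)$. This functional is subadditive and positively homogeneous. Let $K$ be the degree of $\chi$, and let $\mathcal P$ be the finite-dimensional space of polynomials in $\xi$ of degree at most $K$.

*Step 1: symmetrization.* Projecting each $f_t$ onto $\mathcal P$ preserves the hypotheses. It does not increase $w$, by Jensen's inequality. Next, as in the Hunt–Stein argument, replace $f_t$ by

$$\int f_{Ot}\circ O\;dO,$$

where $dO$ is the Haar probability measure on the orthogonal group. Each family $(f_{Ot}\circ O)_t$ has the same value of $w$ and satisfies both inequalities in the hypothesis. So the average satisfies them too, and $w$ does not increase. We may therefore assume that $f$ takes values in $\mathcal P$ and is *equivariant*, meaning that $f_{Ot}\circ O=f_t$ for all $O$ and $t$. The family $(\chi_t)$ is also equivariant.

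*Step 2: an upper bound for equivariant families.* Let $\Omega=\xi_1\partial_2-\xi_2\partial_1$, and let $e_1$ be the first coordinate vector. On $\mathcal P$, the operator $\Omega$ is skew-adjoint with eigenvalues $\mathrm ik$, where $k$ is an integer and $|k|\le K$.

Let $v$ be equivariant with values in $\mathcal P$, and let $t,t'$ make an angle $\omega$. Since $|e^{\mathrm ik\omega}-1|\le|k|\,|e^{\mathrm i\omega}-1|$,

$$\|v_t-v_{t'}\|=\|(e^{\omega\Omega}-1)v_{e_1}\|\le\|\Omega v_{e_1}\|\,|t-t'|.$$

Comparison with the process $t\cdot\xi$ in (G2) gives

$$w(v)\le\sqrt d\,\|\Omega v_{e_1}\|. \tag{12}$$

*Step 3: perturbation.* Direct calculation gives

$$\Omega\chi_{e_1}=-\xi_2\chi'(\xi_1),\qquad -\Omega^2\chi_{e_1}=L\chi(\xi_1)-(\xi_2^2-1)\chi''(\xi_1).$$

The function $f_{e_1}$ is symmetric in $\xi_2,\dots,\xi_d$. In an inner product with it, we may thus replace $\xi_2^2-1$ by the average of $\xi_j^2-1$ over $j\ge2$. This average is independent of $\xi_1$ and has variance $2/(d-1)$. Therefore

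$$\langle\Omega\chi_{e_1},\Omega f_{e_1}\rangle\ge\mu_d:=\mu-b\|\chi''\|\{2/(d-1)\}^{1/2}.$$

For $\epsilon>0$, apply (12) to $v_t=\chi_t-\epsilon f_t$:

$$d^{-1/2}w(v)\le\left(\|\chi'\|^2-2\epsilon\mu_d+\epsilon^2K^2b^2\right)^{1/2}\le\|\chi'\|-\frac{\epsilon\mu_d}{\|\chi'\|}+\frac{\epsilon^2K^2b^2}{2\|\chi'\|}.$$

Write $\chi=\sum\hat\chi_kh_k$. The process $I(\chi_t)$ has covariance $B(t\cdot t')$ with $B(y)=\sum\hat\chi_k^2y^k$. Here $B'(1)=\|\chi'\|^2$ and $B''(1)=\|\chi''\|^2$, so (G5) applies. The process is odd in $t$, so its maximum is nonnegative, and Fatou's lemma gives $d^{-1/2}w(\chi)\ge\|\chi'\|-o(1)$.

Since $\epsilon w(f)\ge w(\chi)-w(v)$, we obtain

$$d^{-1/2}w(f)\ge\frac{\mu_d}{\|\chi'\|}-\frac{\epsilon K^2b^2}{2\|\chi'\|}-\frac{o(1)}\epsilon.$$

Let $d\to\infty$ and then $\epsilon\to0$. ∎

### A.4 Proof of Theorem 3

*(i)* The score $\psi_\gamma$ is Lipschitz and satisfies (A4), because $\mathbb EZ\psi_\gamma(Z)=\mathbb E\psi_\gamma'(Z)=1$. Its derivative is also Lipschitz, and (7) gives

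$$L\psi_\gamma(y)=\lambda y\,\mathbf 1\{|y|<\gamma\}\quad\text{almost everywhere}.$$

Put $b=b(\gamma)$. If $V$ is any random variable with $|V|\le b$ and $\mathbb EVZ=1$, then

$$\mathbb E\{V\,L\psi_\gamma(Z)\}=\lambda\left[1-\mathbb EVZ\mathbf 1\{|Z|\ge\gamma\}\right]\ge\lambda\{1-2b\varphi(\gamma)\}=c_b^2. \tag{13}$$

Equality holds for $V=\psi_\gamma(Z)$, and integration by parts then gives $\|\psi_\gamma'\|=c_b$. For a competing score, (13) gives

$$c_b^2\le\mathbb E\psi'(Z)\psi_\gamma'(Z)\le c_b\|\psi'\|.$$

If $\|\psi'\|=c_b$, equality in the Cauchy–Schwarz inequality forces $\psi=\psi_\gamma$.

This uniqueness shows that the continuous function $b(\cdot)$ is injective. It tends to infinity with $\gamma$. As $\gamma\to0$, we have $1-e^{(y^2-\gamma^2)/2}=\tfrac12(\gamma^2-y^2)\{1+O(\gamma^2)\}$ uniformly on $|y|\le\gamma$. Hence

$$b(\gamma)=b_0\{1+\gamma^2/10+O(\gamma^4)\},\qquad c_b^2\sim\frac{3\sqrt{2\pi}}{5\gamma}. \tag{14}$$

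So $b(\cdot)$ is an increasing bijection onto $(b_0,\infty)$. Taking $\Psi_x=\psi_\gamma\{\zeta(x)\}$ and applying (5) with $\theta=1$ gives $C(b)\le c_b$.

*(ii)* We first identify when $\|\psi_\gamma''\|<\|\psi_\gamma'\|$. Put $D(\gamma)=\int_0^\gamma e^{(y^2-\gamma^2)/2}dy$, so that $b=\lambda(\gamma-D)$ and $D'=1-\gamma D$. Integration by parts gives $\|\psi_\gamma''\|^2=2\lambda b\varphi(\gamma)$. Thus

$$\|\psi_\gamma'\|^2-\|\psi_\gamma''\|^2=\lambda\{1-4b\varphi(\gamma)\}=2\lambda^2H(\gamma),$$

where $H(\gamma)=\Phi(\gamma)-\tfrac12-\varphi(\gamma)(3\gamma-2D)$. We have $H(0)=0$, $H(\infty)=1/2$ and $H'=\gamma\varphi(\gamma)(3\gamma-4D)$. The ratio $D/\gamma=\int_0^1e^{-\gamma^2(1-y^2)/2}dy$ decreases strictly from one to zero. So $H$ first decreases and then increases. It has one positive root $\gamma_1$, and $\|\psi_\gamma''\|<\|\psi_\gamma'\|$ exactly when $b>b_1$.

Fix $b>b_1$. Let $\chi$ be the Hermite expansion of $\psi_\gamma$ truncated at degree $K$. Since $L\psi_\gamma$ is square integrable, as $K\to\infty$ we have

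$$\|\chi'\|\to c_b,\qquad \|\chi''\|\to\|\psi_\gamma''\|,\qquad \epsilon_K:=\|L\chi-L\psi_\gamma\|\to0.$$

Hence Lemma 1 applies to $\chi$ for large $K$.

For $d\ge3$, choose $t_1,\dots,t_M\in\mathbb S$ such that every $t\in\mathbb S$ has an index $j$ with $\|(L\chi)_t-(L\chi)_{t_j}\|\le1/d$. Let $j(t)$ be the first such index. Choose a smooth curve $u:[0,1]\to\mathbb S$ and points $y_j$ with $u(y_j)=t_j$. The model $\zeta(x)=u(x)\cdot\xi$ satisfies (A2). Since $\|\zeta\|_\infty\le|\xi|$, it has $Q_{1-\alpha}\le\sqrt d+O(1)$.

Let $\Psi$ satisfy (6) in this model. Define $f_t=\Psi_{y_{j(t)}}(\zeta)$, viewed as a function of $\xi$. Applying (13) with $Z=\zeta(y_{j(t)})$ gives

$$\langle f_t,(L\chi)_t\rangle\ge c_b^2-b\epsilon_K-b/d.$$

By (G4) and $\alpha\le1/2$, we have $Q^\Psi_{1-\alpha}\ge\mathbb E\max_tI(f_t)-b$. The error in Lemma 1 is uniform in $\Psi$, so letting $d\to\infty$ yields

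$$C(b)\ge\frac{c_b^2-b\epsilon_K}{\|\chi'\|}.$$

Letting $K\to\infty$ gives $C(b)\ge c_b$. The case $b=b_1$ follows because $C$ is nonincreasing and $c_b$ is continuous.

*(iii)* The order of $c_b$ follows from (14), and it bounds $C(b)$ from above. For the lower bound, put

$$\Delta=b/b_0-1,\qquad p_0=2\varphi(1)\{1-\Phi(2)\}^2,\qquad\delta=(2\Delta/p_0)^{1/2},$$

with $b$ so close to $b_0$ that $\delta<1$. Use model (11) with this fixed $\delta$. Then $Q_{1-\alpha}\sim\delta(2\log M)^{1/2}$ as $M\to\infty$.

Let $\Psi$ satisfy (6), and write $\zeta_j,\Psi_j$ for the values at $x=j/M$. The variable $(b-\Psi_j\operatorname{sign}\zeta_j)|\zeta_j|$ is nonnegative and has mean $\Delta$. For $j\ne k$, let $E=\{\zeta_j>\delta,\ \zeta_k<-\delta\}$. This event contains

$$\{|\xi_0|\le\delta,\ P_M(j/M)>2,\ P_M(k/M)<-2\},$$

so $\mathbb P(E)\ge p_0\delta=2\Delta/\delta$. Both $\mathbb E(b-\Psi_j)\mathbf 1_E$ and $\mathbb E(b+\Psi_k)\mathbf 1_E$ are at most $\Delta/\delta$. As $b>1$,

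$$\mathbb E(\Psi_j-\Psi_k)\mathbf 1_E\ge2b\,\mathbb P(E)-2\Delta/\delta\ge\mathbb P(E).$$

The Cauchy–Schwarz inequality gives $\mathbb E(\Psi_j-\Psi_k)^2\ge p_0\delta$. Compare with independent normal variables of variance $p_0\delta/2$ in (G2), and use (G4). This gives

$$Q^\Psi_{1-\alpha}\ge\{1-o(1)\}(p_0\delta\log M)^{1/2}$$

uniformly in $\Psi$. Hence $C(b)\ge\{p_0/(2\delta)\}^{1/2}$, which is a positive constant times $\Delta^{-1/4}$. ∎
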